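# Loss-Proportional Subsampling with Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a sampling scheme that passes at most $m$ of $n$ labelled examples to an empirical risk minimizer, without knowledge of the hypothesis set. If the best hypothesis has risk $L$ and $d$ is the log-cardinality of the set, subsampling adds only $O(L\sqrt{d/m})$ to the excess risk, for every bounded metric loss. This improves the bound of Mineiro and Karampatziakis by a factor $\sqrt L$, removes their $m^{-3/4}$ term, and is optimal. The scheme uses polylogarithmically many rounds of feedback from the learner and outputs a combination of hypotheses. We prove that both features are necessary.

## 1 Introduction

A training set often lives in a store that can scan it cheaply, while the fitting routine runs on a machine that can hold only a small part of it. The store can evaluate a given predictor on every example, but it cannot search the hypothesis set. Which examples should it hand over?

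Suppose there are $n$ examples and a finite hypothesis set $\mathcal H$ whose best member has risk $L$. Write $d=\ln(e|\mathcal H|/\delta)$, where $\delta$ is the failure probability. Empirical risk minimization (ERM) on all the data has excess risk $O(\sqrt{Ld/n}+d/n)$. Mineiro and Karampatziakis (2013) keep each example with probability proportional to the loss of a *compressing hypothesis* $\tilde h\in\mathcal H$, subject to a floor. If the floor is $m/n$ and $\tilde h$ has empirical risk $\tilde R$, their main theorem bounds the excess risk of importance-weighted ERM by

$$O\Big(\sqrt{\tilde Rd/m}+(d/m)^{3/4}+\sqrt{d/n}\Big).\tag{1}$$

Even with a perfect choice of $\tilde h$, this needs order $Ln$ examples to reach $\sqrt{d/n}$. Its first term does not fall to the full-data level $\sqrt{Ld/n}$ until a constant fraction of the data is kept.

We obtain instead

$$O\Big(L\sqrt{d/m}+\sqrt{Ld/n}\Big),\tag{2}$$

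whenever $m$ and $Ln$ exceed $d$ by polylogarithmic factors. Apart from this overhead, order $L^2n$ examples give excess risk $\sqrt{d/n}$, and order $Ln$ examples give the full-data rate.

Two things change in the workflow. The store still reads the data once, but it pauses occasionally to receive hypotheses fitted to the examples kept so far. Also, the final predictor switches among those hypotheses. If either change is disallowed, the worst-case cost of subsampling returns to $\sqrt{Ld/m}$.

### 1.1 Relation to Prior Work

Sampling with a pilot model has a precise asymptotic theory for parametric and kernel estimators (Fithian and Hastie, 2014; Kolossov et al., 2023; Vayness and Sangnier, 2026). Hanneke et al. (2025) ask when a good small subsample exists for a given learner, and Inane et al. (2026) show that such a subsample can be statistically impossible to identify. We seek finite-sample guarantees for an arbitrary finite class that is available only through ERM.

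Boosting by filtering (Freund, 1995; Bradley and Schapire, 2007) uses the same kind of feedback as we do. Feldman (2010, Theorem 3.5) reaches risk $(1+\gamma)L$. With ERM as the weak learner, each call needs $O(d/\gamma^2)$ examples, and his bound on the number of calls is $O(\gamma^{-2}L^{-1}\log(1/L))$. Our scheme needs $O(d/\gamma^2)$ examples in total, plus the polylogarithmic overhead. Its reweighting step borrows from Clarkson (1995) and from smooth boosting (Servedio, 2003). Mistake-driven learners (Littlestone, 1988) also retain only hard examples, but for a general finite class they track every hypothesis.

In distributed learning, Balcan et al. (2012) and Chen et al. (2016) reach a constant multiple of $L$ with little communication. Filmus et al. (2022) match the best training error by storing exceptional points. These guarantees do not give an excess risk that is small compared with $L$.

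The quantity $dL^2/\epsilon^2$, obtained by inverting the first term of (2), is familiar from interactive learning. Balcan and Hanneke (2012) attain it up to logarithms with class-conditional queries, and Hanneke (2025) attains it as the leading term for label queries. Those learners work with a large unlabelled pool at no charge. Here every example the learner sees is charged.

The closest technical ancestors are Hanneke et al. (2024) and Hanneke (2025), with earlier roots in Bousquet and Zhivotovskiy (2021). From them we take the idea of greedily collecting disagreement sets into a region of mass $O(L)$ and fitting separately inside it. They find the region by searching for disagreeing pairs of near-optimal hypotheses on large samples. The new task is to find it within the subsample budget, using only ERM.

### 1.2 Contributions

We prove (2) for all metric losses bounded by one, including multiclass 0-1 loss and absolute loss on $[0,1]$ (Theorem 1). The scheme needs neither the value of $L$ nor a good initial hypothesis.

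We prove a matching lower bound, and we show that the improvement is impossible without feedback or with output restricted to $\mathcal H$ (Theorem 2). For the original scheme, with arbitrary bounded losses, we record the sharp form of (1) (Proposition 3).

## 2 Derivation of the Sampling Strategy

Consider a binary problem in which positives have frequency $L$, and let the compressing hypothesis always predict negative. A competitor that predicts positive on a set of mass about $L$ gains on the positives in that set and loses on the negatives. A balanced subsample of size $m$ measures the gain to accuracy $L/\sqrt m$. However, only about $Lm$ of its negatives fall in the set, so the loss is measured to accuracy $\sqrt{L/m}$.

The bottleneck is therefore the examples that the compressing hypothesis gets right. We will find a region of mass $O(L)$, recognizable without labels, outside which that hypothesis is almost as good as the best one. The learner may overrule it only inside this region, which we can afford to sample densely.

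### 2.1 A Compressing Region

Examples $Z=(X,Y)$ are drawn independently from a distribution $\mathcal D$. Labels lie in a metric space $(\mathcal Y,\rho)$ with $\rho\le1$, and a predictor has risk $R(f)=\mathbb E\rho(f(X),Y)$. Let $h^*$ minimize $R$ over $\mathcal H$, so that $L=R(h^*)$. Predictors may be randomized. We regard their independent seeds as extra coordinates of $x$, which members of $\mathcal H$ ignore.

**Definition 1 (Filter).** A *filter with budget $m$* reads $Z_1,\dots,Z_n$ in order, keeps $Z_i$ with probability $P_i(Z_i)$, and keeps at most $m$ examples. Its *record* consists of its internal random numbers and the examples kept so far, with their positions. Each function $P_i$ is determined by the current record, and the output is determined by the final record.

Our filter accesses $\mathcal H$ through an *ERM oracle*, which minimizes a given sum of costs $\sum_i c_i(h(x_i))$ over kept examples.

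Attach to each example an independent mark $t$, uniform on $[0,1)$, and let $\mu$ be the law of $\omega=(x,y,t)$. Given a compressing predictor $f$, put $\rho_h(x)=\rho(h(x),f(x))$ and

$$E=\{t<4\rho(f(x),y)\},\qquad D_h=\{t<\rho_h(x)\},\qquad \sigma_h=\frac{\rho(h(x),y)-\rho(f(x),y)}{\rho_h(x)},$$

with $0/0=0$. Then $\mu(E)\le4R(f)$ and $|\sigma_h|\le1$. Define

$$A_h=D_h\cap\{\sigma_h<0\},\qquad B_h=D_h\setminus E.$$

For 0-1 loss the mark is irrelevant. In that case $E$ is the set of mistakes of $f$, $A_h$ contains the mistakes that $h$ corrects, and $B_h$ contains the mistakes that $h$ introduces.

A *gate* is a set $G$ whose membership depends only on $(x,t)$. The predictor $f[h,G]$ draws a new uniform seed $\xi\in[0,1)$, predicts $h(x)$ if $(x,\xi\rho_h(x))\in G$, and otherwise predicts $f(x)$. Averaging over $\xi$ gives

$$R(f[h,G])-R(f)=\int_{D_h\cap G}\sigma_h\,d\mu.\tag{3}$$

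We build gates from two operations.

**Block$(N,w,\kappa)$.** Read $N$ new examples, keep each with probability $w(\omega)$, and give each kept example mass $\kappa/N$. The resulting measure $\hat\nu$ is an unbiased estimate of the measure $d\nu=\kappa w\,d\mu$.

**Cover$(\hat\nu,\theta,V)$.** Here $\hat\mu$ is a fixed estimate of $\mu$ on $E$. While

$$\max_{h\in\mathcal H}\big[\hat\mu(A_h\setminus V)-\hat\nu(D_h)\big]\ge\theta,\tag{4}$$

replace $V$ by $V\cup D_h$ for a maximizer $h$. Then return $V$.

Each set added by Cover is paid for by newly covered mistakes of $f$, which keeps the union small. Applying it directly to the whole space would require too many examples outside $E$. We therefore first use a majority vote of covers to locate a moderately small set $U$, and then build the gates inside $U$.

### 2.2 The Sampling Strategy

**Definition 2 (Refinement).** Let $4R(f)\le r\le4$ with $r>0$, let $K=2^J\ge2$, and let $a\ge1+\ln|\mathcal H|$. Put

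$$g=r/K,\qquad T=\lceil4\log_2(8/r)\rceil,\qquad N_0=\lceil K^2a/r\rceil.$$

The procedure Refine$(f,r,K,a)$ has four steps.

1. *Sample in proportion to the loss.* Let $\hat\mu=\mathrm{Block}(N_0,1_E,1)$.

2. *Localize.* Start with $w_1\equiv r/4$. For $s=1,\dots,T$, let
$$\hat\nu=\mathrm{Block}\big(\lceil(a+\ln T)/r\rceil,\ w_s1_{E^c},\ 1/K\big),\qquad U_s=\mathrm{Cover}(\hat\nu,g,\emptyset).$$
Set $w_{s+1}=\min\{1,4w_s\}$ on $U_s$ and $w_{s+1}=w_s/2$ elsewhere. Let $U$ consist of the points in at least $T/2$ of the sets $U_s$.

3. *Build nested gates.* Put $V_0=\emptyset$ and $\theta_j=r2^{-j}$. For $j=1,\dots,J$, let
$$\hat\nu=\mathrm{Block}\big(\lceil(a+J-j)/\theta_j\rceil,\ 1_{U\setminus(E\cup V_{j-1})},\ 1/32\big),\qquad V_j=\mathrm{Cover}(\hat\nu,\theta_j,V_{j-1}).$$
The gates are $G_j=U\cap V_j$ for $0\le j\le J$.

4. *Fit.* Let $\hat\pi=\mathrm{Block}(N_0,1_{G_J},1)$. Return $f[h,G_j]$, where $(h,j)$ minimizes $\int_{D_h\cap G_j}\sigma_h\,d\hat\pi$.

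Each evaluation of (4) is one oracle call, and step 4 takes one call per gate. For 0-1 loss, with any number of classes, these calls are ordinary ERM with the true labels and nonnegative weights. In that case the gates ignore $t$, so they introduce no randomness into predictions.

The full strategy first uses coarse refinements to find a compressing predictor. Write

$$\Lambda=\ln(e+n/d),\qquad b=(d+\ln\Lambda)\Lambda.$$

**Definition 3 (Sampling Strategy).** Let $c_0,C_0$ be absolute constants, fixed in the appendix. Put $r_0=C_0b/n$, $I=\lceil\log_2(8n/d)\rceil$ and $a_1=d+\ln(40I)$. Start with any predictor $f$ and $r=4$. While $r>r_0$:

1. Compute $f'=\mathrm{Refine}(f,r,2^{19},a_1)$.
2. Read $N=\lceil128a_1/r\rceil$ new examples and keep each with probability $\rho(f'(x),y)$. If at most $Nr/32$ are kept, replace $(f,r)$ by $(f',r/2)$. Otherwise leave the loop.

Let $K$ be the largest power of two with $K^2d\le c_0\min\{m,rn\}$, and output $\hat f=\mathrm{Refine}(f,r,K,d+\ln40)$. If the strategy would read more than $n$ examples or keep more than $m$, it stops and outputs the current $f$.

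**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\rho\le1$ be a metric, $\mathcal H$ a finite hypothesis set, $\mathcal D$ any distribution, $\delta\in(0,1)$, and $Cb^2/d\le m\le n$. The sampling strategy is a filter with budget $m$, and with probability at least $1-\delta$,*

$$R(\hat f)\le L+C\left(L\sqrt{\frac dm}+\sqrt{\frac{Ld}{n}}+\frac{\sqrt{bd}}{n}\right).$$

*On the same event it keeps at most $\min\{m,\,C(Ln+b^2/d)\}$ examples, changes its sampling rule $O(\Lambda^2)$ times, and makes $O(\Lambda\sqrt{m/d})$ oracle calls.*

All proofs are in Section 5.

When $d\ge\ln\Lambda$, the budget condition is $m\gtrsim d\Lambda^2$ and the last term is $O(d\sqrt\Lambda/n)$. For any $d$, the last term is absorbed once $L\ge b/n$, which gives (2). One may also set $m=n$ and let the strategy choose its own subsample size. For $L\ge b/n$ it then attains the full-data rate from $O(Ln+b^2/d)$ examples.

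## 3 Lower Bounds

Call a procedure *one-way* if it has the following form. A sampler sees the entire data set and one hypothesis $\tilde h\in\mathcal H$, but nothing else about $\mathcal H$. It selects at most $m$ examples on average and gives them arbitrary weights. A learner receives these and accesses $\mathcal H$ only through its values on them. The learner outputs any rule, possibly randomized, for combining the predictions $(h(x))_{h\in\mathcal H}$. The scheme of Mineiro and Karampatziakis is one-way.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $0<\ell\le1/4$, and let $k\ge1$ and $1\le m\le n$ be integers. For each procedure below there is a binary classification problem with $|\mathcal H|\le2^k$ and $L\le\ell$ on which, with probability at least $1/8$, the excess risk is at least the stated amount.*

*(a) Any filter with budget $m$, even one that knows $\mathcal H$:*
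$$c\min\{\ell,\ \ell\sqrt{k/m}+\sqrt{\ell k/n}\}.$$

*(b) Any one-way procedure, even when $R(\tilde h)=\ell$:*
$$c\min\{\ell,\ \sqrt{\ell k/m}\}.$$

*(c) Any filter with budget $m$ and output in $\mathcal H$, even one that knows $\mathcal H$, provided $2^{k/2}\ge2(k+\log_2n)/\ell$:*
$$c\min\{\ell,\ \sqrt{\ell k/m}\}.$$

For fixed $\delta<1/8$, part (a) shows that (2) is the minimax rate throughout the range $m\ge Cb^2/d$, $L\ge b/n$. Parts (b) and (c) show that neither change to the workflow is enough alone.

Part (c) also explains why Theorem 1 needs some structure in the loss. In the formulation behind (1), hypotheses are abstract loss functions and the learner must choose one of them. There a routine Bernstein argument already gives the best possible leading term.

**Proposition 3.** *Take any loss with values in $[0,1]$, and fix $\lambda>0$ and $P_{\min}\in(0,1]$. Let $\tilde h\in\mathcal H$ depend arbitrarily on the data. Keep $Z_i$ with probability $\min\{1,\max\{P_{\min},\lambda\,\mathrm{loss}(\tilde h,Z_i)\}\}$, and let $\hat h$ minimize the importance-weighted empirical risk. With probability at least $1-\delta$,*

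$$\sqrt{R(\hat h)}\le\sqrt L+3\sqrt{\frac{\ln(2|\mathcal H|^2/\delta)}{nP_{\min}}}.$$

With $m=nP_{\min}$, this is excess risk $O(\sqrt{Ld/m}+d/m)$. Thus the $m^{-3/4}$ term in (1) is unnecessary, and by part (b) no one-way scheme improves on the worst-case leading term of uniform subsampling.

## 4 Conclusion

With a small amount of feedback, the cost of learning from $m$ selected examples falls from $\sqrt{Ld/m}$ to the optimal $L\sqrt{d/m}$. A fraction of the data proportional to the best achievable loss then preserves the full-data rate.

The results are theoretical, and the constants have not been optimized. We have not determined the optimal polylogarithmic overhead, nor treated infinite classes or non-metric losses such as the logistic loss.

## 5 Appendix (Proofs)

We use two standard tools.

**Chernoff bounds.** If $S$ is a sum of independent $[0,1]$-valued variables and $u>0$, then each of

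$$S\le2\,\mathbb ES+u,\qquad \mathbb ES\le2S+2u\tag{5}$$

fails with probability at most $e^{-u}$. These follow from $\mathbb Ee^S\le e^{2\mathbb ES}$ and $\mathbb Ee^{-S}\le e^{-\mathbb ES/2}$.

**Symmetrization and Lévy's inequality** (Ledoux and Talagrand, 1991). For i.i.d. $\omega_i$, finitely many bounded functions $\phi_j$, independent uniform signs $\varepsilon_i$ and $\lambda>0$,

$$\mathbb E\,e^{\lambda\max_j|\sum_i(\phi_j(\omega_i)-\mathbb E\phi_j)|}\le\mathbb E\,e^{2\lambda\max_j|\sum_i\varepsilon_i\phi_j(\omega_i)|}.$$

The partial sums $S_1,\dots,S_M$ of independent symmetric variables satisfy $\Pr(\max_i|S_i|>u)\le2\Pr(|S_M|>u)$.

Lemmas 1–6 concern one call to Refine under the conditions of Definition 2. Write $A=A_{h^*}$ and $B=B_{h^*}$.

**Lemma 1.** *For every $h$ we have $A_h\subseteq E$. For every gate $G$,*
$$R(f[h^*,G])-L\le\mu(A\setminus G)-\tfrac12\mu(B\setminus G).$$

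*Proof.* On $B_h$ we have $4\rho(f(x),y)\le t<\rho_h(x)$. The triangle inequality gives

$$\rho(h(x),y)-\rho(f(x),y)\ge\rho_h(x)-2\rho(f(x),y)\ge\rho_h(x)/2.$$

So $\sigma_h\ge1/2$ on $B_h$, and hence $A_h\subseteq E$. Subtracting (3) for the whole space from (3) for $G$ gives

$$R(f[h^*,G])-L=-\int_{D_{h^*}\setminus G}\sigma_{h^*}\,d\mu.$$

Finally, $\sigma_{h^*}$ is at least $-1$ on $A$, at least $1/2$ on $B$, and nonnegative on the rest of $D_{h^*}$. ∎

Give each block a *level* $u$. It is $a$ in steps 1 and 4, $a+\ln T$ in step 2, and $a+J-j$ in step 3. The blocks of steps 2 and 3 satisfy $\sum e^{-u}\le3e^{-a}$. Each of them also has $\kappa u/N\le\theta$, where $\theta\ge g$ is the threshold of the corresponding call to Cover.

**Lemma 2.** *With probability at least $1-17|\mathcal H|e^{-a}$, all of the following hold.*

*(i) Every block keeps at most $2N\int w\,d\mu+u$ examples.*

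*(ii) Every union $V$ of at most $3K$ sets $D_h$ satisfies $\mu(A\setminus V)\le2\hat\mu(A\setminus V)+6g$.*

*(iii) Every block in steps 2 and 3 satisfies $\hat\nu(D_{h^*})\le2\nu(B)+\theta$, and $\nu(D_h)\le2\hat\nu(D_h)+2\theta$ for all $h$.*

*(iv) For all $h$ and $j$, $\ \big|\int_{D_h\cap G_j}\sigma_h\,d(\hat\pi-\mu)\big|\le g+4\mu(G_J)/K$.*

*Proof.* Each block uses new examples, so we may condition on everything that precedes it. By (5), item (i) fails with probability at most $5e^{-a}$. In steps 2 and 3 the measure $\nu$ vanishes on $E$, so $\nu(D_{h^*})=\nu(B)$. Hence (iii) fails with probability at most $3(|\mathcal H|+1)e^{-a}$.

For (ii), recall that $A\subseteq E$. Apply (5) with $u=3Ka$ to each of the at most $2|\mathcal H|^{3K}$ unions, and note that $6Ka/N_0\le6g$. The failure probability is at most $2(|\mathcal H|e^{-a})^{3K}\le2|\mathcal H|e^{-a}$.

For (iv), fix $h$ and put $\phi_j=\sigma_h1_{D_h\cap G_j}$. Let $\Delta=\max_j|\sum_i(\phi_j(\omega_i)-\mathbb E\phi_j)|$, where the sum runs over all $N_0$ examples read in step 4. Condition on these examples, and order the $M$ that lie in $G_J$ by the first gate containing them. Since the gates are nested, each $\sum_i\varepsilon_i\phi_j(\omega_i)$ is a partial sum of one sequence of $M$ independent symmetric variables bounded by one. Lévy's inequality and $\cosh z\le e^{z^2/2}$ give

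$$\mathbb E_\varepsilon\,e^{2\lambda\max_j|\sum_i\varepsilon_i\phi_j(\omega_i)|}\le4e^{2\lambda^2M}.$$

Take $\lambda=1/K$, so that $e^{2\lambda^2}-1\le4/K^2$. Since $M$ is binomial, symmetrization gives

$$\mathbb Ee^{\Delta/K}\le4\exp\big(4N_0\mu(G_J)/K^2\big).$$

Thus $\Delta\le Ka+4N_0\mu(G_J)/K$ except with probability $4e^{-a}$. Divide by $N_0$ and take a union bound over $h$. The four failure probabilities sum to at most $(9|\mathcal H|+8)e^{-a}$. ∎

Lemmas 3–6 are deterministic statements on this event.

**Lemma 3.** *We have $\hat\mu(E)\le3r$. If a call to Cover starts at $V$ and returns $V'$, then $V'$ is a union of at most $3K$ sets $D_h$, and*

$$\nu(V'\setminus V)\le2\hat\mu(V'\setminus V),\qquad\mu(A\setminus V')\le10\theta+4\nu(B).$$

*Proof.* By (i), $\hat\mu(E)\le2r+a/N_0\le3r$. Each added set increases the $\hat\mu$-mass of the union by at least $\theta\ge r/K$. So there are at most $3K$ additions in each round of step 2, and at most $3K$ in all of step 3.

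Suppose $D_h$ is added to the current union $V''$. By (iii) and (4),

$$\nu(D_h)\le2(\hat\nu(D_h)+\theta)\le2\hat\mu(D_h\setminus V'').$$

Summing over the additions proves the first inequality. At termination, (4) fails for $h^*$, so

$$\hat\mu(A\setminus V')<\theta+\hat\nu(D_{h^*})\le2\theta+2\nu(B).$$

Now apply (ii) and $g\le\theta$. ∎

**Lemma 4.** *In step 2, $\int_{E^c}w_s\,d\mu\le48Kr$ for every $s$, and $\mu(U\setminus E)\le192Kr$. If $L\le R(f)$, then also $\mu(A\setminus U)\le24g$.*

*Proof.* Since $\kappa=1/K$, Lemma 3 gives

$$\int_{U_s\setminus E}w_s\,d\mu\le6Kr.\tag{6}$$

Pointwise, $w_{s+1}\le w_s/2+4w_s1_{U_s}$. Hence $\int_{E^c}w_{s+1}\,d\mu\le\frac12\int_{E^c}w_s\,d\mu+24Kr$, and the first claim follows by induction.

Fix a point of $U$, and call round $s$ a *hit* if the point lies in $U_s$. Let $p$ count the hits with $w_s\le1/4$. Each of these raises $\log_2w$ by 2, and the other hits do not lower it. There are at most $T/2$ remaining rounds, each lowering it by 1. Since $\log_2w_1\ge-T/4$,

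$$0\ge\log_2w_{T+1}\ge-T/4+2p-T/2.$$

Thus $p\le3T/8$, and at least $T/8$ hits have $w_s>1/4$. It follows that $\sum_sw_s1_{U_s}\ge T/32$ on $U$. Integrating over $U\setminus E$ and using (6) proves the second claim.

If $L\le R(f)$, then $\mu(B)\le\mathbb E\rho_{h^*}\le R(f)+L\le r/2$. Lemma 3 gives $\mu(A\setminus U_s)\le10g+4\mu(B)/K\le12g$. A point outside $U$ is missed by more than half of the sets $U_s$, so $\mu(A\setminus U)\le24g$. ∎

**Lemma 5.** *We have $\mu(G_J)\le193r$, and some $j\in\{0,\dots,J\}$ satisfies*
$$R(f[h^*,G_j])\le\min\{L,R(f)\}+44g.$$

*Proof.* In round $j$ of step 3, the first inequality of Lemma 3 reads

$$\mu\big((G_j\setminus G_{j-1})\setminus E\big)\le64\,\hat\mu(V_j\setminus V_{j-1}).$$

Summing gives $\mu(G_J\setminus E)\le192r$, and $\mu(E)\le r$ proves the first claim.

If $R(f)<L$, take $j=0$, since $f[h^*,\emptyset]=f$. Otherwise put $\alpha_j=\mu(A\setminus V_j)$ and $\beta_j=\mu(B\setminus V_j)$. By Lemmas 1 and 4,

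$$R(f[h^*,G_j])-L\le24g+\alpha_j-\beta_j/2.$$

We are done if $\beta_j\ge2\alpha_j$ for some $j$. If there is no such $j$, Lemma 3 gives

$$\alpha_j\le10\theta_j+\beta_{j-1}/8\le10\theta_j+\alpha_{j-1}/4.$$

Since $\alpha_0\le r=\theta_0$, induction yields $\alpha_j\le20\theta_j$. In particular $\alpha_J\le20g$, so $j=J$ works. ∎

**Lemma 6.** *The output $f'$ of Refine satisfies*
$$R(f')\le\min\{L,R(f)\}+2^{11}r/K.$$
*With $b'=T(a+\ln T)$, the call reads $O((K^2a+b')/r)$ examples and keeps $O(K^2a+Kb')$. It uses $T+J+2$ blocks and $O(KT)$ oracle calls.*

*Proof.* By (iv) and Lemma 5, step 4 estimates each quantity (3) to within $773g$. Comparing its choice with the pair from Lemma 5 gives

$$R(f')\le\min\{L,R(f)\}+(44+2\cdot773)g,$$

which proves the risk bound.

For the costs we use (i), Lemmas 4 and 5, and $r\le4$ to absorb rounding.

- Steps 1 and 4 read $O(K^2a/r)$ examples and keep $O(K^2a)$.
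- Step 2 reads $O(b'/r)$ and keeps $O(Kb')$.
- Since $\sum_{j\le J}2^j(a+J-j)=O(Ka)$, step 3 reads $O(Ka/r)$ and keeps $O(K^2a)$.

Lemma 3 bounds the number of oracle calls. ∎

**Proof of Theorem 1.** We choose $c_0$ small, then $C_0\ge2$ large, then $C\ge C_0$ large. The constants hidden in the budget estimates below do not depend on these choices. We analyze the strategy without its final stopping clause and show that, with probability $1-\delta$, the clause is not triggered.

Since $n\ge Cb$, we have $r_0\le1$. Throughout the run, $r\ge r_0/2\ge d/n$. Thus there are at most $I=O(\Lambda)$ iterations, and every call to Refine has $T=O(\Lambda)$ and $b'=O(b)$.

*The loop.* Initially $4R(f)\le r$. Suppose this holds at the start of an iteration, and let $M$ be the number of examples kept by its test. By Lemmas 2 and 6 and (5), except with probability $19|\mathcal H|e^{-a_1}\le\delta/(2I)$,

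$$R(f')\le\min\{L,R(f)\}+\frac r{256},\qquad\frac MN\le2R(f')+\frac r{128},\qquad R(f')\le\frac{2M}N+\frac r{64}.$$

The first two inequalities give $M=O(a_1)$. If the test passes, the third gives $R(f')<r/8$, which preserves the invariant. If it fails, the second gives $R(f')>3r/256$, and then the first gives $L>r/128$. So the loop ends with

$$4R(f)\le r,\qquad r_0/2\le r\le128L+r_0.\tag{7}$$

An iteration reads $O(b/r)$ examples and keeps $O(b)$. Since $r$ halves each time, the loop reads $O(b/r_0)=O(n/C_0)$ examples. It keeps $O(b\Lambda)=O(b^2/d)=O(m/C)$. For large $C_0$ and $C$ these totals are at most $n/2$ and $m/2$.

*The final call.* We have $\min\{m,rn\}\ge C_0d/2$, so $K\ge2$ for large $C_0$. The event of Lemma 2 fails with probability at most $\delta/2$. On that event the call reads

$$O\big((K^2d+b)/r\big)=O(c_0n+n/C_0)$$

examples. Since $b^2/d\le m$, it keeps $O(K^2d+Kb)=O(\sqrt{c_0}\,m)$. These totals are also at most $n/2$ and $m/2$, so neither budget is exceeded.

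With $c_0$ and $C_0$ now fixed, Lemma 6 and the maximality of $K$ give

$$R(\hat f)-L\le2^{11}r/K=O\big(r\sqrt{d/m}+\sqrt{rd/n}\big).$$

Substitute $r=O(L+b/n)$ from (7). The risk bound follows because $(b/n)\sqrt{d/m}\le d/n\le\sqrt{bd}/n$.

Moreover, $K^2d\le c_0rn=O(Ln+b)$ and $Kb\le K^2d+b^2/d$, which bounds the number of examples kept. There are $O(I\Lambda+\log K)=O(\Lambda^2)$ blocks. There are $O(\Lambda^2+K\Lambda)=O(\Lambda\sqrt{m/d})$ oracle calls, since $\sqrt{m/d}\ge b/d\ge\Lambda$. ∎

For the lower bounds we need to control the information in a record, including what is revealed by discarding an example.

**Lemma 7.** *Let $\mathcal D'$ have density $1+\psi$ with respect to $\mathcal D$, where $\psi\ge-1/2$, and put $v=\mathbb E_{\mathcal D}\psi^2$. The corresponding laws $\mathbb P',\mathbb P$ of the record of any filter satisfy*

$$\mathrm{KL}(\mathbb P'\|\mathbb P)\le\min\Big\{nv,\ 4\,\mathbb E'\sum_{i\text{ kept}}\big(\psi(Z_i)^2+v\big)\Big\}.$$

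*Proof.* Condition on the record before a step with rule $P$, and put $p=\mathbb E_{\mathcal D}P$. The step reveals either the example or a blank. The chi-square divergence between its two laws is

$$\chi^2=\mathbb E_{\mathcal D}[P\psi^2]+\frac{(\mathbb E_{\mathcal D}[P\psi])^2}{1-p},$$

with the last term omitted if $p=1$. Data processing gives $\chi^2\le v$. If $p>1/2$, this is at most $2pv$. If $p\le1/2$, Cauchy–Schwarz gives $\chi^2\le2\mathbb E_{\mathcal D}[P\psi^2]$. In both cases

$$\chi^2\le2\,\mathbb E_{\mathcal D}[P(\psi^2+v)]\le4\,\mathbb E_{\mathcal D'}[P(\psi^2+v)].$$

Now use $\mathrm{KL}\le\chi^2$ and the chain rule. ∎

**Proof of Theorem 2.** Parts (a) and (b) use Assouad's argument in the following form. Let $\tau$ be uniform on $\{\pm1\}^k$. Suppose that flipping $\tau_j$ changes the law of the observations by KL divergence at most $1/2$, on average over $\tau$ and $j$. By the Pinsker and Jensen inequalities, the average total variation is at most $1/2$. Let $W\in[0,1]$ be the fraction of signs that a predictor gets wrong, averaged over its seed. Then $\mathbb EW\ge1/4$, and therefore

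$$\Pr(W\ge1/8)\ge1/7.\tag{8}$$

*(a)* We use the standard family from active learning (Kääriäinen, 2006; Beygelzimer et al., 2009). Let $\mathcal H$ consist of all binary functions on $\{0,\dots,k\}$ with $h(0)=0$. Each $j\ge1$ has probability $2\ell/k$, and its label is 1 with probability $(1+\gamma\tau_j)/2$. The remaining mass is on the example $(0,0)$. Take

$$\gamma=\tfrac1{12}\min\Big\{1,\sqrt{k/\min\{m,\ell n\}}\Big\}.$$

Then $L=\ell(1-\gamma)$, and the excess risk is at least $2\ell\gamma W$.

Apply Lemma 7 with $\mathcal D'$ given by $\tau$ and $\mathcal D$ obtained by flipping $\tau_j$. The function $\psi$ is supported on $\{x=j\}$ and has $|\psi|\le3\gamma$, so $v\le18\gamma^2\ell/k$. Averaging over $j$ bounds the divergence by $72\gamma^2\min\{m,\ell n\}/k\le1/2$. By (8), some $\tau$ gives excess risk at least $\ell\gamma/4$ with probability at least $1/7$.

*(b)* Let $y$ be Bernoulli$(\ell)$ and $x=(y,s)$, with $s$ independent and uniform on $\{1,\dots,S\}$. Let $\tilde h\equiv0$, and put

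$$q=\frac{\ell}{k(1-\ell)},\qquad\gamma=\tfrac15\min\big\{1,\sqrt{k/(\ell m)}\big\}.$$

Given $\tau$, colour the points of the domain independently. A positive point receives a uniform colour in $\{1,\dots,k\}$. A negative point receives colour $j\ge1$ with probability $q(1+\gamma\tau_j)$, and colour 0 with the remaining probability, which exceeds $1/2$. Let $\mathcal H$ consist of the indicators of unions of nonzero colour classes, indexed by the subsets of $\{1,\dots,k\}$. It contains $\tilde h$, and the vector $(h(x))_h$ carries exactly the colour of $x$.

The selected examples and their weights are independent of $\tau$ and of the colouring. So the learner's only information about $\tau$ lies in the colours of the selected negatives. Flipping $\tau_j$ changes the law of one such colour by chi-square divergence at most

$$\frac{(2q\gamma)^2}{q(1-\gamma)}+2(2q\gamma)^2\le\frac{12\gamma^2\ell}{k}.$$

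The total KL divergence is at most $12\gamma^2\ell m/k\le1/2$, so (8) applies to the labels predicted for the $k$ colours.

As $S\to\infty$, the negative mass minus the positive mass of colour $j$ converges in probability to $\gamma\tau_j\ell/k$. Choose $S$ so that, except with probability $1/56$, all $k$ differences have the sign of their limit and at least half its magnitude. On that event the excess risk is at least $\gamma\ell W/2$. Some fixed colouring therefore gives excess risk at least $\gamma\ell/16$ with probability at least $1/7-1/56=1/8$.

*(c)* The construction hides one biased coordinate, as in Shamir (2014). Let $N=2^k$, $x\in\{0,1\}^N$, $y=0$ and $h_j(x)=x_j$. Under $\mathcal D_0$ the coordinates are independent Bernoulli$(\ell)$ variables. Under $\mathcal D_j$ the mean of coordinate $j$ is lowered to $\ell(1-\gamma)$, where

$$\gamma^2=\frac{k}{400(\ell m+k)}.$$

Put $s=\lceil6\ell m+k\rceil$ and $q=\lceil(k+\log_2n)/\ell\rceil$. Call $j$ *heavy* if at least $s$ kept examples have $x_j=1$. Let $F_j$ be the event that $j$ is heavy or the output is $h_j$.

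Under $\mathcal D_0$, a given coordinate has at least $s$ ones among $m$ given examples with probability at most $(e\ell m/s)^s\le2^{-s}$. A union bound over sets of $m$ examples and $q$ coordinates gives

$$\mathbb P_0(\text{at least }q\text{ coordinates are heavy})\le n^m(N2^{-s})^q\le n^m2^{-6\ell mq}\le1/N.$$

Consequently $N^{-1}\sum_j\mathbb P_0(F_j)\le(q+1)/N\le2^{-k/2}$, by the assumption on $k$.

For a fixed $j$, halt the filter as soon as $j$ becomes heavy. The halted record determines $F_j$. The density of $\mathcal D_j$ with respect to $\mathcal D_0$ has $\psi=-\gamma(x_j-\ell)/(1-\ell)$, so $\psi^2+v\le\gamma^2(x_j+2\ell)$. Lemma 7 bounds the divergence between the halted records by

$$4\gamma^2(s+2\ell m)\le32\gamma^2(\ell m+k)=0.08k.$$

Let $\bar p=N^{-1}\sum_j\mathbb P_j(F_j)$. Data processing and the convexity of binary relative entropy give

$$\bar p\,(k/2)\ln2-\ln2\le0.08k.$$

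The assumption forces $k\ge14$, so $\bar p<1/2$. Under some $\mathcal D_j$, the output therefore differs from $h_j$ with probability above $1/2$. It then has excess risk $\ell\gamma\ge c\min\{\ell,\sqrt{\ell k/m}\}$. ∎

**Proof of Proposition 3.** Put $\eta=\ln(2|\mathcal H|^2/\delta)/(nP_{\min})$. Realize the sampling decisions by comparing the probabilities with independent uniform variables. For each fixed pair $(\tilde h,h)$, the importance-weighted losses are then i.i.d. in $[0,1/P_{\min}]$ with mean $R(h)$. Write $\hat R(h)$ for their average. The multiplicative Chernoff bound, Bernstein's inequality and a union bound over pairs give, with probability at least $1-\delta$,

$$R(\hat h)-\sqrt{2\eta R(\hat h)}\le\hat R(\hat h)\le\hat R(h^*)\le L+\sqrt{2\eta L}+2\eta/3.$$

Completing the square gives $\sqrt{R(\hat h)}\le\sqrt L+(1+1/\sqrt3)\sqrt{2\eta}\le\sqrt L+3\sqrt\eta$. ∎
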